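# Anchored Ditto: Optimal Convergence of Personalized Models for Every Global Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning often fits each device's model against a global model that is still being trained. For Ditto, Li et al. (2021) proved that the personalized models inherit the global convergence rate $g(t)$, assuming bounded gradients and a condition that excludes every rate faster than $1/t$. In this work, we determine the smallest error that any device-side solver can guarantee, for every non-increasing $g$ and at every round. Our upper and lower bounds agree up to absolute constants in the prefactor and in the exponent. They capture the dependence on gradient noise, participation, local steps and conditioning. A single solver attains the upper bound without knowing $g$, the participation probability or the horizon. We deduce a necessary and sufficient condition for a rate to be inherited under noise, and the best possible constant for slow rates.

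## 1 Introduction

Federated learning (FL) trains models on data that stays on remote devices. Since these data are heterogeneous, each device often keeps a model of its own. Ditto (Li et al., 2021) regularizes this model toward a global model, and any federated solver may be used to train the latter.

The convergence theorem of Ditto expresses this modularity: if the global model has mean squared error at most $g(t)$, then each personalized model has error at most $Cg(t)$. However, the formal statement covers only rates that decay no faster than $1/t$. Its step sizes must be computed from $g$. Its constant grows with a gradient bound, a heterogeneity bound and the inverse square of the participation probability. It also leaves open whether another solver could do better.

In this work, we replace this theorem by a minimax characterization. Our contributions are as follows:

- We extend the guarantee for the original solver to every rate $g$, without bounded gradients or bounded heterogeneity (Theorem 1).
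- We propose Anchored Ditto, an accelerated solver that adapts to all rates and all rounds at once. It needs no extra communication and pays no logarithmic factor in the error (Theorem 2).
- We prove a matching lower bound for each individual rate. It holds against all randomized solvers, including those that know $g$ (Theorem 3).
- We characterize the rates that can be inherited under noise, and we find the optimal constant for slow rates. We also show that every predetermined step-size schedule can lose a factor of order $\sqrt t$ (Section 4).

## 2 Background & Related Work

We first state the result that we improve and then review related work.

**Convergence in Personalized FL.** Let $w^t$ be the global model at round $t$, and let $w^*$ be the optimal global model.

**Definition 1 (Global rate).** The global solver has *rate* $g$ if $\mathbb E\|w^t-w^*\|^2\le g(t)$ for all $t\ge0$.

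Li et al. (2021, Theorem 1, stated formally as Theorem 10) consider a $\mu$-strongly convex local loss. They assume that stochastic gradients have second moment at most $G_1^2$, and that the local minimizer is within distance $M$ of $w^*$. They also require $g(t)\to0$ and
$$g(t+1)/g(t)\ge 1-g(t)/A\quad\text{for some constant }A.\tag{1}$$
Under these assumptions the personalized error is at most $Cg(t)$.

Later analyses prove stationarity rates for specific non-convex personalized schemes (Pillutla et al., 2022; Xie et al., 2024). Hanzely et al. (2020) give optimal methods and lower bounds for the mean-regularized objective, and Yu et al. (2025) prove linear convergence for it. In that objective the shared model depends on the personalized ones, so it cannot be treated as a black box with a given rate.

**Optimization with a Learned Parameter.** Ditto is an instance of misspecified optimization. Jiang and Shanbhag (2016) obtain rates for coupled stochastic approximation. With exact gradients and a linearly convergent parameter, Ahmadi and Shanbhag (2014, Proposition 4) bound the error by a geometric convolution. Our Lemma 1 is a stochastic recursion of the same kind. These are upper bounds for particular pairs of methods. We know of no earlier minimax characterization for a prescribed rate.

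**Tracking.** Tracking bounds depend on how far the minimizer moves per step (Wilson et al., 2019; Cutler et al., 2023). A rate $g$ bounds this movement only by $O(\sqrt g)$. The steady-state bound of Cutler et al. then gives an error of order $g^{1/3}$ under noise, where we obtain order $g$.

**Techniques We Build On.** Our inner routine is the accelerated stochastic method of Lan (2012), restarted as in Ghadimi and Lan (2013) and Aybat et al. (2019). Wilson et al. (2019) choose sample sizes from estimated drift, and Baby and Wang (2019) restart when observed deviations grow. Our archive resembles the geometric intervals of Daniely et al. (2015). The lower bound uses Le Cam's two-point method and Nesterov's (2004) chain, with flat regions as in Woodworth and Srebro (2016). The new parts are the minimax formula, the combination of these tools that attains it without logarithms, and hard instances for which calls made too early are useless.

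## 3 Optimal Personalization for Every Global Rate

We describe the problem in Section 3.1, give two solvers in Section 3.2, and state the lower bound in Section 3.3. All proofs are in the appendix. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 3.1 Objective and Assumptions

Fix a device with differentiable loss $F$ on $\mathbb R^d$, and let $\lambda>0$. The device seeks
$$v^*=\arg\min_v h(v;w^*),\qquad h(v;w)=F(v)+\tfrac\lambda2\|v-w\|^2 .$$
Its model after rounds $0,\dots,t-1$ is $v^t$. We assume the following.

- **(A1) Curvature.** Both $F-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-F$ are convex, and $\mu+\lambda>0$.
- **(A2) Participation.** In round $t$ the device is selected with probability $p>0$, independently of $w^t$ and of all earlier rounds. Only when selected does it see $w^t$ and make $s\ge 1$ calls to a stochastic gradient oracle for $F$.
- **(A3) Noise.** Let $\mathcal W$ be the $\sigma$-field of all global models and all selections. Given $\mathcal W$ and the earlier answers, each answer is unbiased and has variance at most $\sigma^2$.
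- **(A4) Rate.** The global solver has rate $g$. The points $v^0,w^0$ are deterministic and known. For some $D>0$, both $\|v^0-v^*\|$ and $\frac{\lambda}{\mu+\lambda}\sqrt{g(0)}$ are at most $D$.

Smoothness is also assumed in Theorem 1 of Li et al. We allow $\mu\le0$, so $F$ need not be convex. Conditioning on $\mathcal W$ in (A3) is natural when personalization draws its own minibatches, because the global model in Ditto never depends on the personalized ones. The global model may depend on past selections in any way, and $g$ need not tend to zero.

Set
$$m=\mu+\lambda,\qquad \ell=L+\lambda,\qquad \kappa=\ell/m,\qquad \rho=\lambda/m,$$
$$r_{-1}=D^2,\qquad r_j=\rho^2g(j)\ \ (j\ge0),\qquad \theta_*=1-p+p\,e^{-s/\sqrt\kappa}.$$
Our results are stated in terms of
$$\boxed{\ \mathcal R_t(\theta)=\max_{-1\le j<t}\Big\{\,r_j\,\theta^{\,t-1-j}+\min\Big(r_j,\ \frac{\sigma^2}{m^2ps\,(t-j)}\Big)\Big\}.\ }$$

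**Intuition.** At round $j$, the global model locates $v^*$ only up to squared error $r_j$. In high dimension, removing this error requires calls made after round $j$. The first term is the computational limit of those calls, and the second is their statistical limit.

### 3.2 Solvers

**The Original Solver.** When selected, the device running Algorithm 1 of Li et al. takes $s$ steps
$$v\leftarrow v-\frac{\alpha_t}{m}\big(\widehat\nabla F(v)+\lambda(v-w^t)\big).$$

**Theorem 1 (Original solver, any rate).** *Assume (A1)–(A4). Set $u_0=4D^2$ and*
$$\alpha_t=\min\Big\{\frac1\kappa,\frac{m^2u_t}{4\sigma^2}\Big\},\quad \gamma_t=p\big(1-(1-\alpha_t)^s\big),\quad u_{t+1}=\max\{(1-\gamma_t/2)u_t,\,4r_t\},$$
*with $\alpha_t=1/\kappa$ if $\sigma=0$. Let $\omega=p\min\{1,s/\kappa\}$. Then for all $t$,*
$$\mathbb E\|v^t-v^*\|^2\le 64\,\mathcal R_t(e^{-\omega/8}).$$

This solver still needs $g$, and it is not accelerated. The next solver removes both limitations.

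**Anchored Ditto.** Let
$$N=\lceil12\sqrt\kappa\rceil,\qquad \nu=\frac{32N\sigma^2}{m^2\kappa},\qquad P(a)=\arg\min_v h(v;a/\rho).$$
Group the device's calls into consecutive *ticks* of $N$ calls. A tick may span several rounds, and a round may contain several ticks. Attach to each call the global model of its round. Let $z_n$ be $\rho$ times the average of these models over tick $n$.

The solver maintains *records* $(x,a,B)$, consisting of a model $x$, an *anchor* $a$, and a bound $B$ on the root mean square distance from $x$ to $P(a)$. The routine $\mathrm{ACC}(x,a,b)$, defined in Appendix B.1, takes $N$ accelerated steps on $h(\cdot;a/\rho)$ from $x$ with batch size $b$. It therefore uses $b$ ticks.

> **Algorithm 2: Anchored Ditto (device side)**
>
> **Input:** $\mu,L,\lambda,\sigma,D,v^0,w^0$. The initial record is $(v^0,\rho w^0,2D)$.
>
> **Epochs.** Repeat the following from the current record $(x,a,B)$.
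> 1. Start $\mathrm{ACC}(x,a,b)$ with $b=\max\{1,\lceil\nu/B^2\rceil\}$.
> 2. After each tick, check whether ACC has finished. If so, replace $x$ by its output and end the epoch. If not, and the sum of $\|z_n-a\|^2$ over the epoch so far exceeds $\nu$, *interrupt* the epoch and keep $x$.
> 3. When the epoch ends, let $\Delta^2$ be the average of $\|z_n-a\|^2$ over it. Set $B\leftarrow B/4+2\Delta$. Then set $a$ to the average of $z_n$ over the epoch.
>
> **Archive.** For each $i\ge0$, split the ticks into consecutive blocks of length $2^i$. For each block after the first, let $\bar z$ be the average of $z_n$ over the preceding block. The block's *winner* minimizes $B+\|a-\bar z\|$ among the starting records of the epochs that meet the block. For each $i$, keep the winner of the latest finished block.
>
> **Output.** After tick $n$, minimize $B+\|a-z_n\|$ over the initial record, the current record and the kept winners. Use the model of that record until the next tick ends. Before the first tick ends, use $v^0$.

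All ties are broken in favor of the earlier record. After $n$ ticks the solver stores $O(1+\log n)$ vectors. It does not alter the messages exchanged with the server.

**Theorem 2 (One solver for all rates).** *Under (A1)–(A4), Algorithm 2 satisfies, for every $g$ and every $t$,*
$$\mathbb E\|v^t-v^*\|^2\lesssim \mathcal R_t\big(\theta_*^{1/66}\big).$$

The theorem follows from a bound that holds along every global trajectory and every participation pattern (Lemma 6).

### 3.3 A Matching Lower Bound

A *device solver* is any randomized rule that computes $v^t$ from the information allowed by (A2). It may know $g$, $t$ and all parameters, and it may query arbitrary points. Let $\mathcal M_t$ be the infimum over device solvers of the supremum of $\mathbb E\|v^t-v^*\|^2$ over instances of any dimension that satisfy (A1)–(A4).

**Theorem 3 (Minimax error).** *Let $\kappa\ge2$ and let $g$ be non-increasing. Then for every $t\ge1$,*
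$$\mathcal R_t\big(\theta_*^{10}\big)\ \lesssim\ \mathcal M_t\ \lesssim\ \mathcal R_t\big(\theta_*^{1/66}\big).$$

## 4 Consequences

We assume in this section that $\kappa\ge2$, and, except in Proposition 1, that $g$ is positive and non-increasing.

**Common Rates.** Evaluating $\mathcal R_t$ gives the following minimax errors for large $t$. In the first row the constants depend on $a$.

| Global rate $g(t)$ | Noise | Minimax error |
|---|---|---|
| $A(t+1)^{-a}$ | any | $\Theta\big(\rho^2At^{-a}+\sigma^2/(m^2pst)\big)$ |
| $Ae^{-at}$ | $\sigma>0$ | $\Theta\big(\sigma^2/(m^2pst)\big)$ |
| $Ae^{-at}$ | $\sigma=0$ | $\exp\big(-\Theta(t\min\{a,\log(1/\theta_*)\})\big)$ |
| $\epsilon+A/(t+1)$, $\epsilon>0$ | any | $\Theta(\rho^2\epsilon)$ |

For $s\le\sqrt\kappa$, the exponent $\log(1/\theta_*)$ is of order $ps/\sqrt\kappa$. The last row describes a global solver with an error floor, such as one under attack.

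For the FedAvg rate $A/(t+1)$, the bound in the proof of Li et al. is at least of order
$$\frac{\big(G_1+\lambda(M+G_1/\mu)\big)^2}{m^2p^2t}.$$
The first row replaces the numerator by $\sigma^2$ and the factor $p^{-2}$ by $(ps)^{-1}$, next to the unavoidable term $\rho^2A/t$.

**Which Rates Are Inherited.**

**Corollary 1.** *Let $\sigma>0$. Then $\mathcal M_t=O(g(t))$ if and only if*
$$\sup_{0\le j<t}\ \frac{\min\{g(j),\,1/(t-j)\}}{g(t)}<\infty.\tag{2}$$
*In that case both solvers have error $O(g(t))$. If $g(t)\to0$, then (2) holds exactly when $g$ is within constant factors of a rate satisfying (1).*

Thus we recover the earlier conclusion, and condition (1) is essentially necessary under noise. Without noise it is unnecessary, as the table shows.

**The Best Constant.**

**Corollary 2.** *Suppose $1/g(t+1)-1/g(t)\to0$, as holds for $(t+1)^{-a}$ with $a<1$. Then*
$$\lim_{t\to\infty}\frac{\mathcal M_t}{g(t)}=\Big(\frac{\lambda}{\lambda+\mu}\Big)^2.$$
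*The original solver approaches this constant arbitrarily closely.*

**The Need for Adaptivity.**

**Proposition 1.** *Let $p=s=D=1$ and $\sigma>0$. Fix any deterministic step-size schedule for the original solver. For each large $t$, there are a non-increasing rate and an instance on which its error is $\Omega(\sqrt t)\cdot\mathcal M_t$. The constant depends only on $\sigma/m$ and $\kappa$.*

## 5 Conclusion and Future Work

We have characterized how accurately a device can solve the Ditto objective for each global rate, and we have given one solver that is optimal for all rates. The characterization has limits. The constants in the exponent do not match. The lower bound needs $\kappa\ge2$ and high dimension, and it concerns the worst trajectory with a given rate, so a particular global solver may permit smaller errors. Algorithm 2 also needs the bounds $\mu,L,\sigma,D$. Removing these inputs and evaluating the solver empirically are natural next steps.

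# Appendix

**Contents**

- Section A: Analysis of the Original Solver
- Section B: Analysis of Anchored Ditto
- Section C: Lower Bound
- Section D: Proofs of the Consequences

Throughout, $h(\cdot;w)$ is $m$-strongly convex and has an $\ell$-Lipschitz gradient.

## A Analysis of the Original Solver

Write $E_t=\mathbb E\|v^t-v^*\|^2$.

**Lemma 1 (Progress of one round).** *For deterministic $\alpha_t\in(0,1/\kappa]$ and $\gamma_t=p(1-(1-\alpha_t)^s)$,*
$$E_{t+1}\le(1-\gamma_t)E_t+\gamma_t\big(r_t+\alpha_t\sigma^2/m^2\big).$$

*Proof.* Drop the subscript on $\alpha$. The map $v\mapsto v-\frac\alpha m\nabla h(v;w^*)$ fixes $v^*$ and is a $(1-\alpha)$-contraction. Replacing $w^*$ by $w^t$ adds $\alpha\rho(w^t-w^*)$. By convexity of the square, one step from $v$ has conditional mean squared error at most
$$(1-\alpha)\|v-v^*\|^2+\alpha\rho^2\|w^t-w^*\|^2+\alpha^2\sigma^2/m^2 .$$
Iterate this $s$ times. Then average over the selection, which is independent of $(v^t,w^t)$. ∎

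**Proof of Theorem 1.** We first show $E_t\le u_t$ by induction. Lemma 1 gives $E_{t+1}\le(1-\frac34\gamma_t)u_t+\gamma_tr_t$. This is at most $(1-\gamma_t/2)u_t$ if $4r_t\le u_t$, and at most $4r_t$ otherwise.

Let $j\in\{-1,\dots,t-1\}$ be the last index with $u_{j+1}=4r_j$, and put $k=t-1-j$. For $j<l<t$ we have $u_{l+1}=(1-\gamma_l/2)u_l$, so $u_t\le4r_j$. Since $1-e^{-x}\ge\frac12\min\{1,x\}$,
$$\frac{\gamma_l}2\ge\min\Big\{\frac\omega4,\ \frac{psm^2u_l}{16\sigma^2}\Big\}.$$

If the first entry is the minimum in at least $k/2$ of these rounds, then $u_t\le4r_je^{-\omega k/8}$. Otherwise $k\ge1$, and $1/u_l$ increases by at least $psm^2/(16\sigma^2)$ in more than $k/2$ rounds. Then
$$u_t\le\frac{32\sigma^2}{m^2psk}\le\frac{64\sigma^2}{m^2ps(t-j)}.$$
In both cases $u_t\le64\,\mathcal R_t(e^{-\omega/8})$. ∎

## B Analysis of Anchored Ditto

Write $\|X\|_{\mathcal W}=(\mathbb E[\|X\|^2\mid\mathcal W])^{1/2}$. All anchors, bounds $B$, epoch lengths and choices of records are $\mathcal W$-measurable, so we treat them as fixed.

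Up to a constant, $h(v;a/\rho)=F(v)+\frac\lambda2\|v\|^2-m\langle a,v\rangle$. Hence $P$ is 1-Lipschitz, and $v^*=P(z^*)$ for $z^*=\rho w^*$.

A record is *valid* if $\|x-P(a)\|_{\mathcal W}\le B$. Its *score* is $H=B+\|a-z^*\|$. A valid record satisfies $\|x-v^*\|_{\mathcal W}\le H$.

### B.1 Validity of the Records

The routine $\mathrm{ACC}(x,a,b)$ starts from $y_0=\bar y_0=x$. For $i=1,\dots,N$, it computes
$$\tilde y_i=\tfrac{i-1}{i+1}\bar y_{i-1}+\tfrac2{i+1}y_{i-1},\qquad y_i=y_{i-1}-\tfrac i{2\ell}G_i,\qquad \bar y_i=\tfrac{i-1}{i+1}\bar y_{i-1}+\tfrac2{i+1}y_i .$$
Here $G_i$ averages $b$ stochastic gradients of $h(\cdot;a/\rho)$ at $\tilde y_i$. The output is $\bar y_N$. We include the standard analysis (Lan, 2012) to fix the constants.

**Lemma 2.** *If $(x,a,B)$ is valid and $b\ge\nu/B^2$, then $\|\bar y_N-P(a)\|_{\mathcal W}\le B/4$.*

*Proof.* Let $y^*=P(a)$, let $f=h(\cdot;a/\rho)-h(y^*;a/\rho)$, and let $\nabla_i=\nabla f(\tilde y_i)$. Put $\eta_i=i/(2\ell)$ and $\Gamma_i=i(i+1)/(4\ell)$. Then
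$$\Gamma_i=\Gamma_{i-1}+\eta_i,\qquad \ell\eta_i^2\le\Gamma_i,\qquad \bar y_i-\tilde y_i=-\eta_i^2G_i/\Gamma_i.$$
Conditionally on $\mathcal W$ and the past, smoothness, convexity and expansion of the square give, respectively,
$$\begin{aligned}
\Gamma_i\,\mathbb Ef(\bar y_i)&\le\Gamma_if(\tilde y_i)-\tfrac12\eta_i^2\|\nabla_i\|^2+\tfrac12\eta_i^2\sigma^2/b,\\
\Gamma_if(\tilde y_i)&\le\Gamma_{i-1}f(\bar y_{i-1})+\eta_i\langle\nabla_i,y_{i-1}-y^*\rangle,\\
\tfrac12\mathbb E\|y_i-y^*\|^2&\le\tfrac12\|y_{i-1}-y^*\|^2-\eta_i\langle\nabla_i,y_{i-1}-y^*\rangle+\tfrac12\eta_i^2(\|\nabla_i\|^2+\sigma^2/b).
\end{aligned}$$
Adding these shows that $\Gamma_if(\bar y_i)+\frac12\|y_i-y^*\|^2$ grows by at most $\eta_i^2\sigma^2/b$ in expectation. Sum over $i$ and use $f\ge\frac m2\|\cdot-y^*\|^2$:
$$\|\bar y_N-y^*\|_{\mathcal W}^2\le\frac{4\kappa B^2}{N(N+1)}+\frac{(2N+1)\sigma^2}{3m\ell b}\le\frac{B^2}{32}+\frac{\nu}{32b}\le\frac{B^2}{16}.\qquad∎$$

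Let epoch $e$ start from the record $(x_e,a_e,B_e)$, whose score is $H_e$. Let it have batch size $b_e$, length $k_e$ ticks and deviation $\Delta_e$.

**Lemma 3.** *Every record is valid. Moreover:*

1. *$k_e\max\{B_e,\Delta_e\}^2\ge\nu$ and $k_{e+1}\le16k_e$.*
2. *If $l\ge1$ ticks of epoch $e$ are not its final tick, then $lB_e^2<\nu$, and the sum of $\|z_n-a_e\|^2$ over these ticks is at most $\nu$.*

*Proof.* The initial record is valid by (A4). Jensen's inequality gives $\|a_{e+1}-a_e\|\le\Delta_e$.

If ACC finishes, Lemma 2 bounds the new error by $B_e/4+\Delta_e$. If the epoch is interrupted, then $k_e\le b_e-1<\nu/B_e^2$ and $k_e\Delta_e^2>\nu$. Thus $B_e<\Delta_e$, and the new error is at most $B_e+\Delta_e\le2\Delta_e$. Both bounds are at most $B_{e+1}$.

The first inequality in part 1 holds because either $k_e=b_e$ or $k_e\Delta_e^2>\nu$. Since $B_{e+1}\ge\max\{B_e,\Delta_e\}/4$, it implies $k_{e+1}\le b_{e+1}\le16k_e$. Part 2 follows from $l\le b_e-1$ and the interruption rule. ∎

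### B.2 Scores of the Records

Put $\varepsilon_n=\|z_n-z^*\|$ for $n\ge1$, with $\varepsilon_0=D$ and $\varepsilon_{-1}=0$. Define
$$T_n(q)=\sum_{l=0}^nq^{n-l}\varepsilon_l^2,\qquad S(J)=\sum_{n\in J}\varepsilon_n^2 .$$

**Lemma 4 (Current record).** *The current record after tick $n$ satisfies $H^2\lesssim\nu+T_n(1/4)$.*

*Proof.* Denote its anchor and bound by $a(n)$ and $B(n)$. We claim that
$$\|a(n)-z^*\|\le2\sqrt\nu+\varepsilon_n+\varepsilon_{n-1}.\tag{3}$$
This holds for $n=0$. For $n\ge 1$ there are three cases.

- If tick $n$ is not final in its epoch, then $\|a(n)-z_n\|\le\sqrt\nu$.
- If tick $n$ is an entire epoch, then $a(n)=z_n$.
- Otherwise $a(n)$ averages $z_n$ with points that lie within $\sqrt\nu$ of the old anchor. These points lie within $2\sqrt\nu$ of $z_{n-1}$.

This proves (3). Next, for $n\ge1$,
$$B(n)\le B(n-1)/4+2\sqrt\nu+2\|z_n-a(n-1)\|.\tag{4}$$
At a non-final tick this holds because $B(n)<\sqrt\nu$. At a final tick it holds because $\Delta_e^2\le\nu+\|z_n-a_e\|^2$.

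Insert (3) into (4) and unroll. This gives $H\lesssim\sqrt\nu+\sum_{l=0}^n4^{-(n-l)}\varepsilon_l$, and Cauchy–Schwarz finishes the proof. ∎

The next lemma is the main step. It shows that every long interval contains an accurate record, however the errors of the global model are arranged in it.

**Lemma 5 (Best record in an interval).** *Let $J$ be an interval of at least four ticks. Let $\beta$ be the smallest score $H_e$ among the epochs that meet $J$. Then*
$$|J|\,\beta^2\lesssim\nu+S(J)+\max_{n\in J}T_n(1/4).$$

*Proof.* Let $e_0$ and $e_1$ be the first and last epochs that meet $J$. Call $e$ *interior* if $e_0+2\le e\le e_1-1$. An interior epoch and its predecessor both lie inside $J$.

At most three epochs meeting $J$ are not interior. If one of them has $l$ non-final ticks in $J$, Lemma 3(2) gives
$$l\beta^2\le2lB_e^2+2l\|a_e-z^*\|^2\le6\nu+4S(J).$$
Therefore
$$(|J|-3)\beta^2\le18\nu+12S(J)+\beta^2\sum_{e\text{ interior}}k_e.\tag{5}$$

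For an interior $e$, let $Q_e$ be the sum of $\varepsilon_n^2$ over epochs $e-1$ and $e$. The anchor $a_e$ is the average over epoch $e-1$, and $k_e\le16k_{e-1}$. Hence
$$k_e\|a_e-z^*\|^2\le16Q_e,\qquad k_e\Delta_e^2\le32Q_e.\tag{6}$$
Note that $\beta>0$, since every $B_e$ is positive. Consider the increasing potential
$$\Psi(B)=B^2+\frac{\nu B^2}{B^2+\beta^2}\le B^2+\nu .$$
We claim that, for an absolute constant $C$,
$$k_e\beta^2\le30\big(\Psi(B_e)-\Psi(B_{e+1})\big)+CQ_e.\tag{7}$$

*Case 1: $\Delta_e>B_e/8$.* Lemma 3(1) gives $\nu\le64k_e\Delta_e^2$, and $B_{e+1}\le4\Delta_e$. Thus $\Psi(B_{e+1})\le80k_e\Delta_e^2\lesssim Q_e$. By (6), we also have $k_e\beta^2\le2k_eB_e^2+2k_e\|a_e-z^*\|^2\lesssim Q_e$. This proves (7).

*Case 2: $\Delta_e\le B_e/8$ and $B_e<\beta/2$.* Here $B_{e+1}\le B_e/2$, so the potential decreases. Also $\|a_e-z^*\|\ge\beta/2$, so (6) gives $k_e\beta^2\le64Q_e$.

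*Case 3: $\Delta_e\le B_e/8$ and $B_e\ge\beta/2$.* Again $B_{e+1}\le B_e/2$. With $B=B_e$,
$$\Psi(B)-\Psi(B/2)=\frac34B^2+\frac{\frac34\nu\beta^2B^2}{(B^2/4+\beta^2)(B^2+\beta^2)}\ge\frac3{16}\beta^2+\frac3{85}\frac{\nu\beta^2}{B^2}\ge\frac{k_e\beta^2}{30}.$$
The last step uses $k_e\le1+\nu/B^2$.

If there are interior epochs, summing (7) gives $\beta^2\sum k_e\lesssim B_{e_0+2}^2+\nu+S(J)$. The record of epoch $e_0+2$ is current after a tick of $J$, so Lemma 4 bounds $B_{e_0+2}^2$. Combine this with (5) and $|J|-3\ge|J|/4$. ∎

### B.3 Convergence of the Output

Suppose that $\tau$ calls have been made. Let $\delta_i$ be $\rho$ times the distance from $w^*$ to the global model attached to call $i$. Set
$$q=e^{-1/(33\sqrt\kappa)},\qquad Y=q^\tau D^2+(1-q)\sum_{i=1}^\tau q^{\tau-i}\delta_i^2 .$$

**Lemma 6 (Pathwise bound).** *The output $v$ satisfies $\|v-v^*\|_{\mathcal W}^2\lesssim Y+D^2$. For every integer $1\le V\le\tau$, it also satisfies*
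$$\|v-v^*\|_{\mathcal W}^2\lesssim Y+\frac1V\Big(\frac{\sigma^2}{m^2}+\sum_{i>\tau-V}\delta_i^2\Big).\tag{8}$$

*Proof.* We use $12\sqrt\kappa\le N\le13\sqrt\kappa$, which implies
$$N\nu\lesssim\sigma^2/m^2,\qquad (2/3)^{1/N}\le q,\qquad 1/N\lesssim1-q.$$
Let $n=\lfloor\tau/N\rfloor$. If $n=0$, then $v=v^0$ and $D^2\lesssim Y$. Assume $n\ge1$.

By Jensen's inequality, $N\varepsilon_l^2$ is at most the sum of $\delta_i^2$ over tick $l$. Each call $i$ in that tick has $\tau-i<(n-l+2)N$. Hence
$$\varepsilon_n^2\le T_n(2/3)\lesssim Y.$$

The chosen record has score at most $2\varepsilon_n$ plus the score of any candidate. The initial record has score at most $3D$, which gives the first bound. The current record has $H^2\lesssim\nu+Y$ by Lemma 4, which gives (8) for $V<13N$.

For $V\ge13N$, put $W=\lfloor V/N\rfloor-1\ge12$, and choose a power of two in $(W/6,W/3]$. Let $J$ be the latest finished block of that length, and let $J^-$ be its predecessor. Then $|J|\ge4$ and $N|J|\gtrsim V$. Both blocks lie in the last $W$ finished ticks, so their calls are among the last $V$ calls.

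If $n'\in J$ and $l$ precedes $J^-$, then $n-l\le3(n'-l)$. Since $4^{-1/3}\le2/3$,
$$T_{n'}(1/4)\le S(J^-\cup J)+T_n(2/3).$$
The winner of $J$ has score at most $\beta+2\|\bar z-z^*\|$, where $\beta$ is as in Lemma 5. Also $\|\bar z-z^*\|^2\le S(J^-)/|J|$. By Lemma 5, the winner's squared score is
$$\lesssim Y+\frac{\nu+S(J^-\cup J)}{|J|}.$$
Multiplying the numerator and denominator by $N$ gives (8). ∎

**Proof of Theorem 2.** Write $\mathcal R=\mathcal R_t(\theta_*^{1/66})$ and $\vartheta=1-p+pq^s$. Jensen's inequality gives $\vartheta\le\theta_*^{1/33}$. Hence $r_j\vartheta^{(t-1-j)/2}\le\mathcal R$ for all $-1\le j<t$.

By (A2), the selections in rounds $j,j+1,\dots$ are i.i.d. and independent of $w^j$. Therefore
$$\mathbb EY\le\vartheta^tD^2+(1-\vartheta)\sum_{j=0}^{t-1}\vartheta^{t-1-j}r_j\le\mathcal R+\frac{1-\vartheta}{1-\sqrt\vartheta}\,\mathcal R\le3\mathcal R .$$
Similarly, using $1-p\le\vartheta$,
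$$\mathbb E[\delta_\tau^2\,1_{\tau\ge1}]\le\sum_{j=0}^{t-1}p(1-p)^{t-1-j}r_j\le2\mathcal R .$$

If $D^2\le\mathcal R$, the first bound of Lemma 6 finishes the proof. Otherwise let $j<t$ be the largest index with $r_j>\mathcal R$. By the definition of $\mathcal R$, we have $k:=t-1-j\ge1$ and
$$\frac{\sigma^2}{m^2psk}\le2\mathcal R,\qquad r_l\le\mathcal R\quad(j<l<t).$$
Let $X\sim\mathrm{Bin}(k,p)$ count the selections in rounds $j+1,\dots,t-1$. We bound the second term of (8) on three events.

- On $\{X\ge pk/2\}$, take $V=sX$ and use $1/V\le2/(psk)$. The expected contribution is at most $4\mathcal R+2\mathcal R$.
- On $\{X<pk/2,\ \tau\ge1\}$, take $V=s$. The term equals $\sigma^2/(m^2s)+\delta_\tau^2$. Chebyshev's inequality bounds the probability of this event by $4/(pk)$, so the expected contribution is at most $8\mathcal R+2\mathcal R$.
- On $\{\tau=0\}$, the squared error is at most $D^2=Y$.

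Adding these bounds proves the theorem. ∎

## C Lower Bound

Fix $t$ and $-1\le j<t$, with $r:=r_j>0$. We bound $\mathcal M_t$ below by each of the two terms indexed by $j$. Calls in rounds up to $j$ are *early*, and the others are *late*. There are $sX$ late calls, where $X\sim\mathrm{Bin}(t-1-j,p)$.

### C.1 Common Construction

Let $v^0=0$, $\bar m=5m/4$ and $F_0(x)=\frac{\bar m-\lambda}2\|x\|^2$. We will choose a unit vector $u$ and a function $f$ with locally Lipschitz gradient such that
$$\nabla f(0)=0,\qquad -\tfrac m4I\preceq\nabla^2f\preceq\tfrac38\ell I\quad\text{almost everywhere}.\tag{9}$$

- For $j\ge0$, take $F=F_0+f$ and $w^*=\sqrt{g(j)}\,u$. Set $w^l=0$ for $l\le j$ and $w^l=w^*$ afterwards.
- For $j=-1$, take $F=F_0+f-m\sqrt r\langle u,\cdot\rangle$ and $w^l=w^*=0$ for all $l$.

In both cases, up to a constant,
$$h(x;w^*)=\tfrac{\bar m}2\|x\|^2-m\sqrt r\langle u,x\rangle+f(x).\tag{10}$$
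Assumption (A1) holds because $\ell-\bar m\ge\frac38\ell$ when $\kappa\ge2$. Assumption (A4) holds because $g$ is non-increasing and $\|v^*\|\le\sqrt r\le D$.

The point $w^*$ is a genuine global optimum: it minimizes the average of $F$ and a second loss $\ell\|\cdot-w^*\|^2-\langle\nabla F(w^*),\cdot\rangle$.

We reveal $u$ to the solver for free after round $j$, which means at the start if $j=-1$. It suffices to bound the error averaged over a random instance.

### C.2 The Statistical Term

**Lemma 7.** $\mathcal M_t\gtrsim\min\{r,\ \sigma^2/(m^2ps(t-j))\}$.

*Proof.* Assume $\sigma>0$. Let $d=8st$, and let $u$ be a uniformly random coordinate vector. Put $x^\circ=\frac45\sqrt r\,u$ and $R=\sqrt r/2$. The $d$ possible balls of radius $R$ around $x^\circ$ are disjoint and exclude the origin.

The function $\phi(y)=y_1(1-\|y\|^2)_+^3$ satisfies $\|\nabla\phi(0)\|=1$, $\|\nabla\phi\|\le7$ and $\|\nabla^2\phi\|\le36$. Define
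$$\delta=\min\Big\{\frac{m\sqrt r}{288},\ \frac{\sigma}{7\sqrt{ps(t-j)}}\Big\},\qquad f_1(x)=\delta R\,\phi\Big(\frac{x-x^\circ}R\Big).$$
Take $f=\chi f_1$, where $\chi$ is a uniform bit. Since $\|\nabla^2f_1\|\le m/4$, condition (9) holds.

The oracle returns $\nabla F(x)+\zeta\nabla f_1(x)$, with a fresh $\zeta\sim\mathcal N(0,\sigma^2/(49\delta^2))$ at each call. Its variance is at most $\sigma^2$.

For $\chi=0$, the minimizer of (10) is $x^\circ$. For $\chi=1$, the objective is $\frac32m$-smooth and has gradient norm $\delta$ at $x^\circ$. The two minimizers are therefore at least $2\delta/(3m)$ apart.

Consider an idealized run in which early calls are answered by $\nabla F_0$. Its early queries are independent of $u$, and each lies in at most one of the $d$ balls. It thus coincides with the real run except with probability $st/d=1/8$.

In the idealized run, given $u$, a late answer depends on $\chi$ only through $\chi+\zeta$. By the chain rule, the Kullback–Leibler divergence between the two values of $\chi$ is at most
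$$\mathbb E[sX]\cdot\frac{49\delta^2}{2\sigma^2}\le\frac12 .$$
Pinsker's inequality bounds the total variation distance by $1/2$. The idealized error is therefore at least $\delta/(3m)$ with probability at least $1/4$. In the real run this probability is at least $1/8$. ∎

### C.3 The Computational Term

**Lemma 8.** $\mathcal M_t\gtrsim r\,\theta_*^{10(t-1-j)}$, *even with exact gradients.*

*Proof.* Put $\Lambda=\ell/20$, and let $\xi\in(0,1)$ solve $\Lambda(1-\xi)^2=\bar m\xi$. Then $\xi^{-1/2}-\xi^{1/2}=5/\sqrt\kappa$, so $\xi\ge e^{-5/\sqrt\kappa}$. Choose $n\ge st+2$ with $\xi^{2(n-st-1)}\le1/2$.

*The chain.* Split the coordinates into $n$ groups of size $d'$. Choose a coordinate $J_l$ uniformly and independently from each group, and write $y_l=x_{J_l}$. Let $u$ be the coordinate vector of $J_1$. For $c\ge0$, define
$$f_c(x)=\frac\Lambda2\Big[(\sqrt{1-\xi}\,y_1-y_2-c)_+^2+\sum_{l=2}^{n-1}(y_l-y_{l+1}-c)_+^2+(1-\xi)(y_n-c)_+^2\Big].$$
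This function is convex and $4\Lambda$-smooth. It vanishes at the origin, as does its gradient.

For $f=f_0$, substitution into the stationarity equations shows that the minimizer of (10) is
$$y_1^*=\frac{m\sqrt r}{\bar m(1+\xi)}\ge\frac25\sqrt r,\qquad y_l^*=\sqrt{1-\xi}\;\xi^{l-1}y_1^*\quad(2\le l\le n),$$
with all other coordinates zero. For $1\le a\le st+1$, it follows that
$$\sum_{l>a}(y_l^*)^2=(y_1^*)^2\xi^{2a}\,\frac{1-\xi^{2(n-a)}}{1+\xi}\ge\frac{r\,\xi^{2a}}{25}.\tag{11}$$
Also $\|\nabla f_c-\nabla f_0\|\le2\Lambda c\sqrt n$. Replacing $f_0$ by $f_c$ thus moves the minimizer by at most $2\Lambda c\sqrt n/m$.

*Removing distant queries.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Set
$$f(x)=\psi\Big(\varepsilon\log\frac{\|x\|}{2\sqrt r}\Big)f_c(x).$$
For $0<\varepsilon\le1$, the first factor has gradient $O(\varepsilon/\|x\|)$ and Hessian $O(\varepsilon/\|x\|^2)$. Moreover $f_c(x)\le2\Lambda\|x\|^2$ and $\|\nabla f_c(x)\|\le4\Lambda\|x\|$. Hence $\nabla^2f=\psi\,\nabla^2f_c+O(\varepsilon\Lambda)$ almost everywhere.

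Choose $\varepsilon$, depending only on $\kappa$, so that the last term has norm at most $m/4$. Then (9) holds, because $\ell/5+m/4\le\frac38\ell$. The minimizer with $f_c$ has norm at most $\sqrt r$, so it is also the minimizer with $f$. Finally, $\nabla f(x)=0$ whenever $\|x\|\ge R:=2\sqrt r\,e^{1/\varepsilon}$, and $R$ does not depend on $d'$.

*One coordinate per late call.* Fix $c>0$ and condition on the selections. In an idealized run, answer each early call with all terms of $f_c$ removed. Answer the $i$-th late call using only the first $i$ terms.

In this run, early queries are independent of all $J_l$. The $i$-th late query is independent of $J_l$ for $l>i$. The output is independent of $J_l$ for $l>1+sX$.

A vector of norm at most $R$ has at most $4R^2/c^2$ coordinates exceeding $c/2$ in absolute value. Apply a union bound over the queries, the output and the groups. Except with probability
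$$\frac{4(st+1)nR^2}{c^2d'},$$
each of these vectors either has norm greater than $R$, or has $|y_l|\le c/2$ for all the indices $l$ just listed. Take $d'$ large enough that this probability is at most $1/2$.

On the good event, the removed terms and their gradients vanish at every query of norm at most $R$. The idealized and real runs then coincide.

An output of norm greater than $R$ has error at least $\sqrt r$. By (11), any other output has, on this event, error at least
$$\tfrac15\sqrt r\,\xi^{1+sX}-c\sqrt n\,\big(\tfrac12+2\Lambda/m\big).$$
Choose $c$, before $d'$, so that this is at least $\frac1{10}\sqrt r\,\xi^{1+sX}$ for all $X\le t$. The mean squared error is then at least
$$\frac r{200}\,\mathbb E\,\xi^{2+2sX}\gtrsim r\big(1-p+pe^{-10s/\sqrt\kappa}\big)^{t-1-j}\ge r\,\theta_*^{10(t-1-j)}.$$
The last step is Jensen's inequality. ∎

**Proof of Theorem 3.** Average the bounds of Lemmas 7 and 8 and maximize over $j$. The upper bound is Theorem 2. ∎

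## D Proofs of the Consequences

**Proof of Corollary 1.** In this proof, constants may depend on the parameters and on $g$, but not on $t$.

For fixed $\theta<1$, we have $\theta^k=O(1/(k+1))$, and $g$ is bounded. Thus, for $t\ge1$, $\mathcal R_t(\theta)$ is within constant factors of
$$\max_{0\le j<t}\min\{g(j),1/(t-j)\}.$$
The term $j=-1$ is absorbed by the term $j=0$. Theorems 1–3 now give the first two claims.

If (2) holds, define
$$1/\tilde g(t)=\min_{0\le j\le t}\{1/g(j)+t-j\}.$$
Then $g\le\tilde g=O(g)$ and $1/\tilde g(t+1)\le1/\tilde g(t)+1$. The latter inequality implies (1) with $A=1$.

Conversely, suppose a positive rate $g$ satisfies (1) and tends to zero. Once $g(t)\le A/2$, we have $1/g(t+1)\le1/g(t)+2/A$. Hence $1/g(t)=O(1/g(j)+t-j)$ uniformly in $j<t$. This is (2), which is preserved under constant factors. ∎

**Proof of Corollary 2.** For the lower bound, take $F=\frac\mu2\|\cdot\|^2$ and $v^0=0$. Let $w^l=0$ for $l<t$, and let $w^*=\pm\sqrt{g(t-1)}\,u$ for a fixed unit vector $u$. The solver sees nothing about the sign, and $v^*=\rho w^*$. Hence $\mathcal M_t\ge\rho^2g(t-1)\ge\rho^2g(t)$.

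For the upper bound, fix $\epsilon>0$ and use $\alpha_t=\min\{1/\kappa,\epsilon g(t)\}$. Then $\gamma_t\ge c\,g(t)$ for some $c>0$. The hypothesis gives $\sum_t\gamma_t=\infty$ and $g(t)/g(t+1)=1+o(\gamma_t)$. By Lemma 1, the ratio $x_t=E_t/g(t)$ satisfies
$$x_{t+1}\le(1+o(\gamma_t))\big[(1-\gamma_t)x_t+\gamma_t(\rho^2+\epsilon\sigma^2/m^2)\big].$$
Thus $\limsup_t x_t\le\rho^2+\epsilon\sigma^2/m^2$, uniformly over instances. Let $\epsilon\to0$. ∎

**Proof of Proposition 1.** Take $F(x)=\frac\mu2x^2$ on $\mathbb R$ and $v^0=0$, with independent gradient noises $\zeta_l$ of variance $\sigma^2$. The update is
$$v^{l+1}=(1-\alpha_l)v^l+\alpha_l(\rho w^l-\zeta_l/m).$$
Let $k=\lceil\sqrt t\rceil$ and $\Pi=\prod_{l=t-k}^{t-1}(1-\alpha_l)$.

Suppose $|\Pi|\ge1/2$. Take $w^*=1/\rho$, with $w^l=0$ for $l<t-k$ and $w^l=w^*$ afterwards. The rate is $\rho^{-2}$ before round $t-k$ and zero from then on. The squared bias is $\Pi^2\ge1/4$, whereas Theorem 2 gives $\mathcal M_t=O(1/k)$.

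Suppose instead that $|\Pi|<1/2$. Take $w^l=w^*=0$ and $g=0$. The weights on the last $k$ noises sum to $1-\Pi\ge1/2$. By Cauchy–Schwarz, the variance is at least $\sigma^2/(4m^2k)$, whereas $\mathcal M_t=O(1/t)$.

In both cases the ratio is $\Omega(\sqrt t)$. ∎
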